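# Demand Leakage in Coded Caching and the Exact Trade-off for N=K=2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hiding the users' demands from one another raises the rate of coded caching. For two users and two files, Kamath, Ravi and Dey showed that the entire cost is the constraint $3M+3R\ge5$. We ask how much a scheme must leak in order to violate this constraint. We use their model, with fixed-length caches and transmissions and zero decoding error, and let the file size tend to infinity. We first show that any fixed violation, however small, forces a leakage of at least $1/2$ in total variation and at least $\frac32-\frac34\log_2 3\approx0.311$ bits in mutual information. Both constants are best possible. A positive total-variation threshold also holds for two users and any number of files, and there pure differential privacy with any fixed parameter costs as much as perfect privacy. We then determine, for two users and two files, the least total-variation leakage at every memory-rate pair, over all linear and nonlinear schemes. It is a step function whose nonzero values are $1,\frac34,\frac23,\frac58,\frac47,\frac9{16},\frac8{15},\dots$

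## I. Introduction

Maddah-Ali and Niesen [1] showed that a server with $N$ files can serve $K$ cache-equipped users at a much lower rate by coding across their requests. A coded transmission, however, can tell one user what another has requested. Schemes that prevent this were first studied in [2]–[4]. Kamath, Ravi and Dey [5], using codes of Tian [6] and a new converse, found the exact demand-private trade-off for $N=K=2$. With cache size $M$ and rate $R$, privacy replaces the constraint $M+R\ge3/2$ by $M+R\ge5/3$ and changes nothing else.

In this paper, we study the pairs between these two lines. They are achievable, but only with some leakage, and we ask how much. The converse in [5] equates two entropies that perfect privacy forces to be equal. One might therefore expect a small leakage to buy a small saving. We show that it buys none.

The exact private trade-off is now known for two users and any $N$ [7], for $N=K=2$ with unequal files and caches [8], and for two files and three users [9]. It is also known on intervals of small [9] and large [10] cache sizes. Colluding users were treated in [11]. All these results require zero leakage. The partially private schemes of [4] hide a demand within a subset of the files. Quantified leakage has been studied in private information retrieval [12], [13], where it can be traded against the expected download cost. We know of no earlier converse or exact trade-off for coded caching with quantified demand leakage.

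Our contributions are the following. They concern two users, fixed lengths, zero error and large files.

1. In Theorem 2, we prove a strong converse for every $N\ge2$. Below a positive leakage threshold, the trade-off is exactly the perfectly private one of [5], [7]. The proof gives a test by which a user detects that the two demands differ, with vanishing probability of false alarm.

2. In Theorem 3, we construct schemes for $N=2$ with $M+R=(5n-2)/(3n-1)$, for each $n\ge2$. The server secretly selects a linear code indexed by a node of a binary tree with $n$ levels. These schemes show that the thresholds of $1/2$ and $0.311\ldots$ bits are sharp (Corollary 1).

3. In Theorem 4, we find the least total-variation leakage at every $(M,R)$ for $N=2$. The private and non-private regions are both symmetric in $M$ and $R$, but the least leakage is not. It equals $2/3$ at $(3/5,1)$ and $3/4$ at $(1,3/5)$.

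Section II describes the model. Section III contains the results and their proofs.

## II. Problem formulation and definitions

We follow [5], with $K=2$. Write $[n]=\{0,\dots,n-1\}$. Logarithms are binary, and $H_2$ is the binary entropy function. The files $\bar W=(W_0,\dots,W_{N-1})$ are independent and uniform on $F$ bits. The server has private randomness $P$ and shares a key $S_k$ with user $k\in[2]$. The variables $\bar W,P,S_0,S_1$ are independent and have finite alphabets.

**Coded caching scheme:** User $k$ stores
$$Z_k=\big(C_k(S_k,P,\bar W),\,S_k\big).$$
For the demand vector $d\in[N]^2$, the server broadcasts
$$X_d=\big(E(\bar W,d,P,S_0,S_1),\ J(d,P,S_0,S_1)\big),$$
where $E$ is the payload and $J$ is an auxiliary transmission. User $k$ must recover $W_{d_k}$ from $(d_k,Z_k,X_d)$ without error. All the $X_d$ are defined on one probability space. We write $X_k^{w,j}$ for the broadcast when user $k$ requests file $w$ and the other user requests file $j$.

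An *$(M,R)$-sequence* is a sequence of schemes with $F\to\infty$ in which each $Z_k$ has at most $(M+o(1))F$ bits and each $X_d$ has at most $(R+o(1))F$ bits.

**Leakage:** Let $Q_k^{w,j}$ be the law of $(Z_k,X_k^{w,j})$. The *total-variation leakage* of a scheme is
$$\delta=\max_{k,w,j,j'}\ \max_{\mathcal A}\ \big(Q_k^{w,j}(\mathcal A)-Q_k^{w,j'}(\mathcal A)\big).$$
For independent uniform demands $D=(D_0,D_1)$, its *information leakage* is $\max_k I(D_{1-k};Z_k,X_D,D_k)$. Either quantity is zero exactly when the scheme is demand-private in the sense of [5]. The scheme is *$(\varepsilon,\gamma)$-differentially private* if $Q_k^{w,j}(\mathcal A)\le e^{\varepsilon}Q_k^{w,j'}(\mathcal A)+\gamma$ for all $k,w,j,j'$ and all events $\mathcal A$.

The *least leakage* $\delta^*(M,R)$ is the infimum of $\limsup\delta$ over all $(M,R)$-sequences. By a diagonal argument, the sets $\{(M,R):\delta^*(M,R)\le\delta\}$ are closed.

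The following result is known.

**Theorem 1** ([1], [5], [6], [7, Theorem 6]). *For $K=2$ and $N\ge2$, a pair $(M,R)$ is achievable with zero leakage if and only if it is achievable without privacy and*
$$3M+(N+1)R\ge2N+1.\tag{1}$$
*For $N=2$, it is achievable without privacy if and only if*
$$2M+R\ge2,\qquad 2M+2R\ge3,\qquad M+2R\ge2.\tag{2}$$

**Remark 1.** As in [5], the length constraints hold for every realization. If only expected lengths were constrained, running a non-private scheme with a small probability would give a small saving. Also as in [5], the users have no side information about the files beyond their caches. Our schemes rely on this assumption.

## III. Results

Entropies are averages, and they do not show how often a user can tell two demands apart. We therefore work with normalized self-information, in the manner of the information-spectrum method [14]. The first lemma says that, in the limit, self-information obeys the Shannon inequalities in almost every realization, and that a user can compute three of its values. Juxtaposition denotes the union of sets of variables.

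**Lemma 1.** *Every $(M,R)$-sequence has a subsequence for which there is a random set function $h$ on the variables $\{W_i,Z_k,X_d\}$ with the following properties.*

*(a) Almost surely, $h$ is monotone and submodular, takes the value $t$ on any set of $t\ge0$ files, and satisfies*
$$h(Z_k)\le M,\qquad h(X_d)\le R,\qquad h(Z_kX_dW_{d_k})=h(Z_kX_d).$$

*(b) Put*
$$z_k=h(Z_k),\qquad b_k^w=h(Z_kW_w),\qquad a_k^{w,j}=h(X_k^{w,j}W_w).$$
*For each $k$ and $w$ there are maps $\phi_F$, not depending on $j$, such that $\phi_F(Z_k,X_k^{w,j})$ converges in distribution to $(z_k,b_k^w,a_k^{w,j})$ for every $j$.*

*Proof.* For a set $U$ of the variables, let $p_U$ be its joint probability mass function evaluated at the realization of $U$. Put $h_F(U)=-\frac1F\log p_U$. Monotonicity, the values on files and the decoding identity hold exactly for $h_F$. Summing over supports gives
$$\mathbb E\Big[\frac1{p_U}\Big]=|\operatorname{supp}U|,\qquad \mathbb E\Big[\frac{p_U\,p_V}{p_{U\cup V}\,p_{U\cap V}}\Big]\le1.$$
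By Markov's inequality, outside an event of probability $O(2^{-\sqrt F})$, the function $h_F$ satisfies the size bounds and all submodular inequalities up to $o(1)$. In particular, the random vectors $h_F$ are tight. A subsequence converges in distribution, and its limit $h$ satisfies (a).

For (b), user $k$ first decodes $W_w$. The laws of $Z_k$ and $(Z_k,W_w)$ do not depend on the demands, so the user can compute $h_F(Z_k)$ and $h_F(Z_kW_w)$ exactly. Let $p_j$ be the mass function of $(X_k^{w,j},W_w)$, and let $\bar p=\frac1N\sum_jp_j$. As the third coordinate, the user evaluates $-\frac1F\log\bar p$ at the broadcast and the decoded file. We have $\bar p/p_j\ge1/N$, and the mean of $\bar p/p_j$ under $p_j$ is at most one. Hence this coordinate differs from $h_F(X_k^{w,j}W_w)$ by a quantity that tends to zero in probability. ∎

For $N=2$, the first two inequalities of the next lemma are the steps of the converse in [5] that do not use privacy.

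**Lemma 2.** *Almost surely, for all $k$ and $w$,*
$$a_k^{w,w}+(N-1)b_k^w-Nz_k\le M+(N+1)R-N,\tag{3}$$
$$b_{1-k}^w+\sum_{j\ne w}(a_k^{w,j}-1)\ge N,\tag{4}$$
$$\sum_{i\in[N]}b_k^i\ge N+(N-1)z_k.\tag{5}$$

*Proof.* Let $\kappa=h(Z_0Z_1W_w)$. Decodability gives $h(Z_kX_k^{w,j}W_w)\le z_k+R$. Since $X_0^{w,w}=X_1^{w,w}$, submodularity yields
$$\kappa+a_k^{w,w}\le z_0+z_1+2R.$$
The variables $Z_{1-k}$, $W_w$ and $(X_k^{w,j})_{j\ne w}$ determine all the files. Adjoining these broadcasts to $Z_0Z_1W_w$ one at a time gives
$$N\le\kappa+(N-1)(z_k+R-b_k^w).$$
Adding the two inequalities and using $z_{1-k}\le M$ proves (3). Adjoining the same broadcasts to $Z_{1-k}W_w$ proves (4). Finally, $N\le h(Z_k\bar W)\le z_k+\sum_i(b_k^i-z_k)$, which is (5). ∎

Define
$$\theta_2=\tfrac12,\qquad \theta_N=\frac1{2N(N-1)}\quad(N>2),\qquad I_0=\tfrac32-\tfrac34\log3.$$

**Theorem 2.** *Let $K=2$ and $N\ge2$, and suppose that $(M,R)$ violates (1). Then every $(M,R)$-sequence has the following properties.*

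*(i) Its total-variation leakage has lower limit at least $\theta_N$.*

*(ii) For fixed $\varepsilon<\infty$ and $\gamma<\theta_N$, only finitely many of its schemes are $(\varepsilon,\gamma)$-differentially private.*

*(iii) If $N=2$, its information leakage has lower limit at least $I_0$.*

*Proof.* If a claim fails, pass to a subsequence witnessing the failure and apply Lemma 1. Put
$$T_k^{w,j}=a_k^{w,j}+(N-1)b_k^w-Nz_k.$$
By (3), $T_k^{w,w}\le\tau:=M+(N+1)R-N$.

Let a bar denote the average over $k$, $w$ and $j\ne w$. Inequalities (4) and (5) give $\bar a\ge1+\frac{N-\bar b}{N-1}$ and $\bar b\ge1+\frac{N-1}N\bar z$. Thus, almost surely,
$$\bar T\ge1+\frac N{N-1}+\frac{N(N-2)}{N-1}\,\bar b-N\bar z\ \ge\ N+1-2\bar z\ \ge\ N+1-2M.\tag{6}$$
Since (1) fails, we can fix $\tau'$ with $\tau<\tau'<N+1-2M$. By (6), the $2N(N-1)$ probabilities $q_k^{w,j}=\Pr(T_k^{w,j}>\tau')$, $j\ne w$, sum to at least one. For $N=2$ the coefficient of $\bar b$ in (6) is zero, so it suffices to average over $k$. In that case,
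$$q_0^{w,1-w}+q_1^{w,1-w}\ge1\quad\text{for each }w.\tag{7}$$
In every case, some $q_k^{w,j}$ is at least $\theta_N$.

Now let user $k$ form the same linear combination of the coordinates of $\phi_F$, and raise an alarm if it exceeds $\tau'$. When the demands agree, the alarm probability tends to zero. When the other demand is $j\ne w$, its lower limit is at least $q_k^{w,j}$. This proves (i) and (ii).

For (iii), a test with no false alarms and detection probability $q$ carries $\psi(q)=H_2(q/2)-H_2(q)/2$ bits about a uniform binary hypothesis. The function $\psi$ is convex and nondecreasing. By data processing, continuity and (7), the average over $k$ and $w$ of $I(D_{1-k};Z_k,X_D\mid D_k=w)$ has lower limit at least $\psi(1/2)=I_0$. The information leakage is at least this average. ∎

By Theorems 1 and 2, allowing a fixed leakage below $\theta_N$ leaves the two-user trade-off unchanged.

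From now on $N=2$, and the files are called $A$ and $B$. Our schemes are built from linear codes of the following kind.

**Definition 1 (Codes and profiles).** In an *$(f,c,r)$-code*, each file has $f$ symbols, each cache $Z_k$ consists of $c$ binary linear combinations of symbols, and each broadcast $X_d$ consists of $r$ such combinations. For all $k$ and $d$, the $c+r$ combinations in $Z_k$ and $X_d$ must be linearly independent, and their span must contain $W_{d_k}$. Identifying each variable with its span, the *profile* of user $k$ at demand $d$ is
$$\big(\dim(Z_k+W_{d_k}),\ \dim(X_d+W_{d_k})\big).$$

When codes are applied to disjoint parts of the files, their parameters and their profiles add. The next lemma hides everything about a code except the profile. It combines the encrypted decoding instructions of [5] with secret changes of basis, which are also used in [10].

**Lemma 3.** *Let $\Theta$ be a random $(f,c,r)$-code. There is a $(c/f,r/f)$-sequence in which the cache and broadcast seen by user $k$ are distributed as the output of a channel whose input is that user's profile in $\Theta$. The channel does not depend on the demands.*

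*Proof.* Take symbols of $F/f$ bits. The private randomness consists of $\Theta$ and independent uniform invertible binary matrices $U_0,U_1,V_0,V_1,V$, of orders $f,f,c,c,r$.

*Cache and broadcast encoding:* Apply $\Theta$ to the files $U_iW_i$, obtaining $\tilde Z_k$ and $\tilde X_d$. Store $V_k\tilde Z_k$ at user $k$, and send the payload $V\tilde X_d$.

*Decoding:* There are unique matrices $\Gamma_k,\Lambda_k$ with $U_{d_k}W_{d_k}=\Gamma_k\tilde Z_k+\Lambda_k\tilde X_d$. User $k$ can decode from the pair
$$G_k=\big(U_{d_k}^{-1}\Gamma_kV_k^{-1},\ U_{d_k}^{-1}\Lambda_kV^{-1}\big).$$
The server sends $J=(G_0\oplus S_0,\,G_1\oplus S_1)$, where the keys are uniform. The sizes of $J$ and the keys do not grow with $F$.

*Proof of the channel property:* Given the private randomness and the keys, the cached symbols of user $k$ and the payload are jointly uniform, by linear independence. The other user's part of $J$ is masked by its key. So the user sees only $G_k$ and independent uniform bits.

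Given $\Theta$ and $d$, the pair $G_k$ is uniform on the orbit of $(\Gamma_k,\Lambda_k)$ under the three changes of basis. The column spaces of $\Gamma_k$ and $\Lambda_k$ together span $\mathbb F_2^f$. Any two spanning pairs of subspaces with the same dimensions differ by an invertible map. Any two matrices of the same shape and column space differ by an invertible right factor. Hence the orbit is determined by
$$\operatorname{rank}\Lambda_k=\dim(Z_k+W_{d_k})-c,\qquad \operatorname{rank}\Gamma_k=\dim(X_d+W_{d_k})-r,$$
that is, by the profile. ∎

Table I lists the codes we need. The first two rows, which we call *short codes*, are the schemes of [1] for $(1/2,1)$ and $(1,1/2)$. In them, each user has profile $(3,2)$ if the demands agree and $(3,3)$ if they differ.

**Definition 2 (Types).** Let $u=u_0u_1$ and $v=v_0v_1$ be pairs of bits. A code with $f=3$ and $c+r=5$ has *type $u/v$* if user $k$, when requesting $A$, has profile
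$$(4+u_k,\ 5-\max u)\ \text{ if the demands agree},\qquad (4+u_k,\ 5-u_{1-k})\ \text{ if they differ},$$
and the same holds for $B$ with $v$ in place of $u$.

**Table I.** Component codes. Sums are modulo 2, and the demand of user 0 is written first. Where dashes appear, $X_{BA}$ and $X_{BB}$ are obtained from $X_{AB}$ and $X_{AA}$ by exchanging $A$ and $B$.

| $(f,c,r)$ | Type | $Z_0$ | $Z_1$ | $X_{AA}$ | $X_{AB}$ | $X_{BA}$ | $X_{BB}$ |
|---|---|---|---|---|---|---|---|
| (2,1,2) | short | $A_1{+}B_1$ | $A_2{+}B_2$ | $A_1,A_2$ | $A_2,B_1$ | – | – |
| (2,2,1) | short | $A_1,B_1$ | $A_2,B_2$ | $A_1{+}A_2$ | $A_2{+}B_1$ | – | – |
| (3,2,3) | 00/00 | $A_1,B_1$ | $A_2,B_2$ | $A_1{+}A_2,\ B_1{+}B_2,\ A_3{+}B_1$ | $A_3,\ B_3,\ A_2{+}B_1$ | – | – |
| (3,2,3) | 01/01 | $A_1,B_1$ | $A_2{+}B_2,\ A_3{+}B_3$ | $A_1{+}A_2,\ A_3,\ B_2$ | $A_2,\ A_3,\ B_1{+}B_2$ | – | – |
| (3,2,3) | 11/11† | $A_1{+}B_1,\ A_3{+}B_3$ | $A_2{+}B_2,\ A_3{+}B_3$ | $A_1,A_2,B_3$ | $A_2,A_3,B_1$ | – | – |
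| (3,2,3) | 00/01 | $A_1,B_1$ | $A_2,\ A_3{+}B_2$ | $A_1{+}A_2,\ B_2,\ A_3{+}B_1$ | $A_3,\ B_3,\ A_2{+}B_1$ | $B_2,\ B_3,\ A_1{+}A_3$ | $B_1{+}B_2,\ B_3,\ A_3$ |
| (3,3,2) | 11/11 | $A_1,\ B_1,\ A_3{+}B_3$ | $A_2,\ B_2,\ A_3{+}B_3$ | $A_1{+}A_2,\ B_3$ | $A_2{+}A_3,\ B_1{+}B_3$ | – | – |
| (3,3,2) | 11/01 | $A_1,B_1,B_3$ | $A_2,\ B_2,\ A_3{+}B_3$ | $A_3,\ A_1{+}A_2{+}B_3$ | $A_3,\ A_2{+}B_1$ | $B_2{+}B_3,\ A_1{+}A_3$ | $B_1{+}B_2,\ A_3$ |
| (3,3,2) | 11/00 | $A_1,B_1,B_3$ | $A_2,B_2,B_3$ | $A_1{+}A_2,\ A_3{+}B_3$ | $A_3,\ A_2{+}B_1$ | $A_3,\ A_1{+}B_2$ | $A_1{+}B_2,\ A_2{+}B_1$ |
| (3,3,2) | 01/10 | $A_1,A_3,B_1$ | $A_2,B_2,B_3$ | $A_1{+}A_2,\ A_3{+}B_3$ | $A_2{+}A_3,\ B_1{+}B_3$ | $A_1{+}B_2,\ A_3{+}B_3$ | $B_1{+}B_2,\ A_3{+}B_3$ |

Independence and decodability follow by elimination in each row. To check a type, note that $\dim(Y+A)$ is $3$ plus the rank of $Y$ after setting $A=0$, and similarly for $B$. There is one exception: in the row marked †, the formula for differing demands holds only for user 0. Exchanging the users gives a version in which it holds only for user 1.

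After exchanging users or files as needed, the table supplies:

- with $c=3$, every type $u/v$ such that $u_k+v_k\ge1$ for both $k$;
- with $c=2$, every type $u/u$ (subject to †), and the types $00/u$ and $u/00$ for $u\ne11$.

We illustrate the construction before giving it in general.

**Example 1.** Split each file into five symbols. On two of them use the first short code. On the other three use a $(3,2,3)$-code whose type is chosen uniformly from $00/00$, $01/01$ and $10/10$. This gives $(M,R)=(3/5,1)$, whereas perfect privacy needs $M\ge2/3$ at this rate. For either requested file, user 0 has the following profiles.

| Type | Demands agree | Demands differ |
|---|---|---|
| 00/00 | $(7,7)$ | $(7,8)$ |
| 01/01 | $(7,6)$ | $(7,7)$ |
| 10/10 | $(8,6)$ | $(8,8)$ |

The profile $(7,7)$ has probability $1/3$ in both cases. The same holds for user 1, with the last two types exchanged. By Lemma 3, the leakage is at most $2/3$. The first type thus covers for two others, one for each user. Repeating this step produces a binary tree.

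**Theorem 3.** *Let $N=K=2$, let $n\ge2$ be an integer, and suppose that*
$$M+R=\frac{5n-2}{3n-1},\qquad \frac{2n-1}{3n-1}\le M\le1.$$
*Then $\delta^*(M,R)\le\frac12+\frac1{2^n}$. If also $M\le\frac{3n-2}{3n-1}$, then $\delta^*(M,R)\le\frac12+\frac1{2(2^n-1)}$.*

*Proof.* Put $m=n-1$ and fix $\ell\in\{0,\dots,m\}$. Each code will have one short component, $\ell$ components with parameters $(3,3,2)$, and $m-\ell$ components with parameters $(3,2,3)$.

*Labels:* For a binary word $\sigma$ of length at most $m$, let $x_k(\sigma)$ be the position of the last letter $k$ in $\sigma$, or $0$ if there is none. Call $x(\sigma)=(x_0(\sigma),x_1(\sigma))$ its *label*. Note that $\max x(\sigma)=|\sigma|$.

The empty word has label $(0,0)$. A label $(i,j)$ with $i\ne j$ occurs $\mu(\min\{i,j\})$ times, where $\mu(0)=1$ and $\mu(i)=2^{i-1}$ for $i\ge1$. Let $\mathcal T$ be the list of these $2^n-1$ labels, with multiplicity. If $\ell=m$, add one extra entry $(m,m)$.

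*Pairing the labels:* One label will govern file $A$ and another will govern file $B$. Call $x$ and $y$ *compatible* if $x_k+y_k\ge\ell$ for both $k$ and at least one of the following holds:

- $\max\{x_k,\ell\}=\max\{y_k,\ell\}$ for both $k$;
- at most one of the four coordinates of $x$ and $y$ exceeds $\ell$.

We claim that $\mathcal T$ splits into compatible pairs and singletons compatible with themselves.

Let $\rho$ replace each coordinate $i\le\ell$ by $\ell-i$ and fix larger coordinates. It is an involution on the labels with unequal coordinates, and $x$ is compatible with $\rho x$. If $\rho x=x$, make all copies of $x$ singletons. Otherwise, pair as many copies of $x$ with copies of $\rho x$ as possible.

Suppose that copies of $x$ remain. Since $\mu$ is nondecreasing, $\min x>\min\rho x$. There are two cases.

- If $\max x\le\ell$, this inequality says $x_0+x_1>\ell$. Then $x$ is compatible with $(x_1,x_0)$, which has equally many remaining copies. Pair them.
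- If $\max x>\ell$, it says $2\min x>\ell$. Then $x$ is compatible with itself, and its remaining copies become singletons.

It remains to place $(0,0)$. For $\ell=0$ it is a singleton, and for $\ell=m$ we pair it with $(m,m)$. For $0<\ell<m$, the procedure above produced the pairs
$$\{(0,\ell),(\ell,0)\},\quad\{(0,\ell+1),(\ell,\ell+1)\},\quad\{(\ell+1,0),(\ell+1,\ell)\}.$$
Replace them by the singleton $(\ell+1,\ell)$ and the compatible pairs
$$\{(0,0),(\ell,\ell+1)\},\quad\{(0,\ell+1),(\ell,0)\},\quad\{(\ell+1,0),(0,\ell)\}.$$
This proves the claim.

*The code of a compatible pair:* For $1\le t\le m$, let $x^{(t)}$ be the pair of bits with $x^{(t)}_k=1$ exactly when $x_k\ge t$. Given compatible $x$ and $y$, combine a short code with:

- a $(3,3,2)$-code of type $x^{(t)}/y^{(\ell+1-t)}$ for each $t\le\ell$;
- a $(3,2,3)$-code of type $x^{(t)}/y^{(t)}$ for each $t>\ell$.

Codes of the first kind exist, because $x_k<t$ and $y_k<\ell+1-t$ would give $x_k+y_k<\ell$. Codes of the second kind exist by the remaining part of compatibility.

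The row † is needed only when $\min x>\ell$. In that case $x=y$ and $x_0\ne x_1$, and we choose the version that is valid for the user with the smaller coordinate.

We have $\sum_tx_k^{(t)}=x_k$ and $\sum_t\max x^{(t)}=\max x$. So user $k$, when requesting $A$, has profile
$$\begin{aligned}&(4m+3+x_k,\ 5m+2-\max x)&&\text{if the demands agree},\\&(4m+3+x_k,\ 5m+3-\max x)&&\text{if they differ and }x_k<x_{1-k}.\end{aligned}\tag{8}$$
The same holds for $B$, with $y$ in place of $x$.

*Leakage:* The server draws $x$ uniformly from $\mathcal T$ and lets $y$ be its partner, with $y=x$ for a singleton. Then $y$ is also uniform on $\mathcal T$.

Fix a user $k$ and its requested file. For each of the $2^m-1$ words $\sigma$ of length less than $m$, let $\sigma'$ be $\sigma$ followed by the letter $1-k$. Then
$$x_k(\sigma')=x_k(\sigma),\qquad x_{1-k}(\sigma')=|\sigma|+1.$$
By (8), the profile for differing demands under $\sigma'$ equals the profile for agreeing demands under $\sigma$. The map $\sigma\mapsto\sigma'$ is injective, so Lemma 3 gives
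$$\delta\le1-\frac{2^m-1}{|\mathcal T|}=\begin{cases}\frac12+\frac1{2(2^n-1)},&\ell<m,\\[2pt]\frac12+\frac1{2^n},&\ell=m.\end{cases}$$

*Memory and rate:* The code has $f=3n-1$ and $c+r=5n-2$. Its cache size is $c=2m+\ell+1$ or $c=2m+\ell+2$, according to the short code used.

To obtain an intermediate rational value, take several copies with the same $(x,y)$ and use the two short codes in a fixed proportion. All profiles are multiplied by the number of copies, so the leakage bound is unchanged. Irrational values follow by closure. The choices $\ell<m$ cover $2n-1\le(3n-1)M\le3n-2$, and $\ell=m$ covers the rest. ∎

**Corollary 1.** *For $N=K=2$ and each $n\ge2$, the pair $\big(\frac{2n-1}{3n-1},1\big)$ is achievable with information leakage at most $I_0+(1-I_0)/n$. Neither $\theta_2=1/2$ nor $I_0$ can be increased in Theorem 2.*

*Proof.* Use $\ell=0$, $y=x$ and the first short code, but draw $\sigma$ with probability $2^{-|\sigma|}/n$.

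Give user $k$ the following observation. If the demands agree, reveal $\sigma$. If they differ and $\sigma$ ends in $1-k$, reveal $\sigma$ without its last letter. Otherwise, reveal $\sigma$ with a flag. By (8), this observation and the user's own demand determine the profile.

With probability $\frac34(1-\frac1n)$, the observation is an unflagged word of length less than $m$. Given any such word, the demands agree with probability $2/3$. By Lemma 3, the information leakage is therefore at most
$$1-\tfrac34\big(1-\tfrac1n\big)H_2\big(\tfrac13\big)=I_0+\frac{1-I_0}n.$$
All these pairs violate (1). Letting $n\to\infty$, here and in Theorem 3, proves the last statement. ∎

We can now determine the least leakage on the whole region (2).

**Theorem 4.** *Let $N=K=2$, let $(M,R)$ satisfy (2), and put $\Delta=5-3M-3R$. If $\Delta\le0$, then $\delta^*(M,R)=0$. If $\Delta>0$, let*
$$n=1+\left\lfloor\frac{\min\{2M+R-2,\ 2M+2R-3,\ M+2R-2\}}{\Delta}\right\rfloor.\tag{9}$$
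*Then*
$$\delta^*(M,R)=\begin{cases}\dfrac12+\dfrac1{2(2^n-1)},&\text{if }M+2R-2\ge n\Delta,\\[10pt]\dfrac12+\dfrac1{2^n},&\text{otherwise.}\end{cases}$$

*Proof.* The case $\Delta\le0$ follows from Theorem 1, so let $\Delta>0$.

*Achievability:* For $n=1$, both expressions equal one and a non-private scheme suffices. Let $n\ge2$. The conditions that $\Delta\ge0$ and that the minimum in (9) is at least $(n-1)\Delta$ define the quadrilateral with vertices
$$\Big(\frac13,\frac43\Big),\quad\Big(\frac{2n-1}{3n-1},1\Big),\quad\Big(1,\frac{2n-1}{3n-1}\Big),\quad\Big(\frac43,\frac13\Big).$$
The further condition $M+2R-2\ge n\Delta$ replaces the third vertex by $\big(\frac{3n-2}{3n-1},\frac{2n}{3n-1}\big)$.

In either case, $(M,R)$ is a convex combination of a perfectly private pair and a pair to which the required bound of Theorem 3 applies. Use the two schemes independently on disjoint parts of the files. The perfectly private part adds no leakage.

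*Converse:* Take an $(M,R)$-sequence whose leakage has upper limit $\delta$, and apply Lemma 1. Fix a file $w$ and abbreviate
$$b_k=b_k^w,\qquad a_k=a_k^{w,1-w},\qquad e=a_0^{w,w}=a_1^{w,w}.$$
Total variation cannot increase under the maps $\phi_F$, and it is lower semicontinuous under convergence in distribution. Hence the laws of $(b_k,e)$ and $(b_k,a_k)$ are within total variation $\delta$.

By (3), (4) and $z_k\le M$,
$$e+b_k+(M-z_k)\le3-\Delta,\qquad a_k+b_{1-k}\ge3.\tag{10}$$
Subadditivity and decodability give $b_k\le\min\{M+R,1+M\}$ and $a_k\le\min\{M+R,1+R\}$. With (10), this shows that $b^-\le b_k\le b^+$, where
$$b^+=\min\{M+R,1+M\},\qquad b^-=3-\min\{M+R,1+R\}.$$
Since $M+R<2$, the difference $b^+-b^-$ equals the minimum in (9). Thus $b^+-b^-<n\Delta$.

Let $\mathcal E_k$ be the event $a_k+b_k\le3-\Delta$. Outside this event, the pair $(b_k,a_k)$ takes a value that is impossible when the demands agree. On $\mathcal E_k$, (10) gives
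$$b_k\le b_{1-k}-\Delta\le b^+-\Delta,\qquad e\le3-\Delta-b_{1-k}\le a_k-\Delta.\tag{11}$$
In particular, $\mathcal E_0$ and $\mathcal E_1$ are disjoint.

Put
$$\alpha_j=3-b^++j\Delta,\qquad g_j=\Pr(e\ge\alpha_j),\qquad \eta=2\delta-1.$$
Since $e\le3-\Delta-b^-<\alpha_{n-1}$, we have $g_{n-1}=0$. Applying the total-variation bound to the set $\{(b,a):a+b\le3-\Delta,\ a<\alpha_j\}$ gives
$$1-g_j\le\delta+\Pr(\mathcal E_k,\ a_k<\alpha_j).\tag{12}$$
By (10), $a_k\ge\alpha_0$. So the case $j=0$ of (12) reads
$$g_0\ge1-\delta=\frac{1-\eta}2.\tag{13}$$
Next, sum (12) over $k$, with $j+1$ in place of $j$. By disjointness and (11),
$$2(1-g_{j+1})\le2\delta+\Pr(\mathcal E_0\cup\mathcal E_1,\ e<\alpha_j).\tag{14}$$
The last probability is at most $1-g_j$, so $g_j\le\eta+2g_{j+1}$. Starting from $g_{n-1}=0$, we obtain $g_0\le(2^{n-1}-1)\eta$. Together with (13), this gives $\eta\ge1/(2^n-1)$. This proves the first case of the theorem, and both cases when $n=1$.

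Now suppose that $n\ge2$ and $M+2R-2<n\Delta$. Here the two files must be considered together. Choose $w$ to be a file with the smaller value of $g_{n-2}$, and call this value $p$. Use primes for the other file. The event $\mathcal B=\{e'\ge\alpha_{n-2}\}$ then has probability at least $p$.

On $\mathcal B$, (10) gives $b_k'+M-z_k\le b^+-(n-1)\Delta$ for both $k$. By (5),
$$b_k\ge2+z_k-b_k'\ge2+M-b^++(n-1)\Delta>b^+-\Delta,$$
where the last step uses $2b^+-M-2\le M+2R-2<n\Delta$. By (11), $\mathcal B$ is therefore disjoint from $\mathcal E_0\cup\mathcal E_1$. By (10), we also have $e<\alpha_0$ on $\mathcal B$.

The probability in (14) is consequently at most $1-g_j-p$, and so
$$g_j\le\eta-p+2g_{j+1},\qquad 0\le j\le n-2.$$
The case $j=n-2$ gives $p\le\eta/2$. Iterating from $g_{n-2}=p$ gives
$$g_0\le(2^{n-2}-1)(\eta-p)+2^{n-2}p=(2^{n-2}-1)\eta+p\le\big(2^{n-2}-\tfrac12\big)\eta.$$
With (13), this yields $\eta\ge2^{1-n}$, that is, $\delta\ge\frac12+2^{-n}$. ∎

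## IV. Conclusion

For two users and two files, with fixed lengths, zero error and large files, we have found the least total-variation leakage at every memory-rate pair. It jumps from zero to more than $1/2$ as soon as the bound $3M+3R\ge5$ of [5] is crossed, and then rises to one through infinitely many steps. The jump occurs because the statistics behind that bound cannot mislead both users at once.

For mutual information we have determined the threshold, but not the full trade-off. For $N>2$ we have shown that a positive total-variation threshold exists, but we do not claim that $\theta_N$ is its exact value. Whether such thresholds exist for more than two users remains open.

## References

[1] M. A. Maddah-Ali and U. Niesen, "Fundamental limits of caching," *IEEE Trans. Inf. Theory*, vol. 60, no. 5, 2014.

[2] K. Wan and G. Caire, "On coded caching with private demands," arXiv:1908.10821.

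[3] S. Kamath, "Demand private coded caching," arXiv:1909.03324.

[4] V. R. Aravind, P. Sarvepalli, and A. Thangaraj, "Subpacketization in coded caching with demand privacy," arXiv:1909.10471.

[5] S. Kamath, J. Ravi, and B. K. Dey, "Demand-private coded caching and the exact trade-off for N=K=2," arXiv:1911.06995.

[6] C. Tian, "Symmetry, outer bounds, and code constructions: A computer-aided investigation on the fundamental limits of caching," *Entropy*, vol. 20, no. 8, 2018.

[7] C. Gurjarpadhye, J. Ravi, S. Kamath, B. K. Dey, and N. Karamchandani, "Fundamental limits of demand-private coded caching," arXiv:2101.07127.

[8] T. V. D. N. Eswar and J. Ravi, "Heterogeneous demand-private coded caching: Exact characterization for two users and two files," arXiv:2610.13914.

[9] Q. Lu, N. Liu, W. Kang, and C. Li, "Demand private coded caching: Small cache size," arXiv:2504.18242.

[10] Y. Xu, D. Cao, X. Chen, and Y. Xu, "Demand-private coded caching in the large-cache regime," arXiv:2612.34606.

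[11] Q. Yan and D. Tuninetti, "Fundamental limits of caching for demand privacy against colluding users," arXiv:2008.03642.

[12] I. Samy, R. Tandon, and L. Lazos, "On the capacity of leaky private information retrieval," in *Proc. IEEE ISIT*, 2019.

[13] H.-Y. Lin, S. Kumar, E. Rosnes, A. Graell i Amat, and E. Yaakobi, "Weakly-private information retrieval," in *Proc. IEEE ISIT*, 2019.

[14] T. S. Han, *Information-Spectrum Methods in Information Theory*. Springer, 2003.
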